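# How Much Synchrony Is Enough: Sharp Thresholds for Global Information in Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Gore and Kalyanakrishnan (2026) proved that an index policy cannot have polylogarithmic regret if each index uses only its own arm's rewards and stays frozen while the arm is idle. KL-UCB, IMED and Thompson Sampling avoid this obstacle by refreshing every arm in every round. We ask how rarely this can be done. Suppose that idle arms are refreshed only at prescribed times $t_1<t_2<\cdots$. If each refresh broadcasts the entire history, then on Bernoulli bandits with three or more arms the Lai–Robbins bound is attainable **if and only if** $t_{j+1}\le t_j^{2+o(1)}$. Thus $(1+o(1))\log_2\log T$ refreshes in $T$ rounds are necessary and sufficient. With two arms the number falls to $\Theta(\log^*T)$. If a refresh reveals only the time, the exact condition is $t_{j+1}\le t_j^{1+o(1)}$. If it only redraws each arm's randomness, as in Thompson Sampling, exponentially more refreshes are needed: logarithmic regret requires $\Omega(\log T/\log\log T)$ of them, and $O(\log T)$ suffice.

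## 1 Introduction

In a stochastic multi-armed bandit (Thompson, 1933; Robbins, 1952), a learner repeatedly pulls one of several arms and collects a random reward. It must favour the arm that looks best while checking the others often enough to correct a mistake. The standard algorithms give each arm a number, its *index*, and pull the arm whose index is largest. This paper asks how often such an algorithm has to contact the arms that it is not pulling.

**The Bandit Instance.** Fix $K\ge2$. An instance is a vector $\mu\in(0,1)^K$, and arm $a$ gives independent Bernoulli rewards with mean $\mu_a$. Let $\mu^*=\max_a\mu_a$, and let $\hat\mu_{a,n}$ be the average of the first $n$ rewards of arm $a$. We write $d(p,q)$ for the Bernoulli Kullback–Leibler divergence and put $d^+(p,q)=d(p,q)\mathbb 1\{p<q\}$. The product $n\,d^+(\hat\mu_{a,n},q)$ is read as $0$ when $n=0$.

**The Algorithm.** The algorithm does not know the horizon. If $N_a(T)$ counts the pulls of $a$ in the first $T$ rounds, the regret is
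$$R_T(\mu)=\sum_a(\mu^*-\mu_a)\,\mathbb E_\mu N_a(T).$$
Regret is *logarithmic* if it is $O(\log T)$ on every instance. It is *polylogarithmic* if on every instance it is $O(\log^cT)$ for some $c$. An algorithm is *asymptotically optimal* if it meets the lower bound of Lai and Robbins (1985), that is,
$$\limsup_{T\to\infty}\frac{\mathbb E_\mu N_a(T)}{\log T}\le\frac1{d(\mu_a,\mu^*)}\qquad\text{for every $\mu$ and every suboptimal arm $a$.}$$

KL-UCB (Garivier and Cappé, 2011), IMED (Honda and Takemura, 2015) and Thompson Sampling (Kaufmann et al., 2012) are asymptotically optimal. Each gives every idle arm something in every round. KL-UCB gives it the time, IMED gives it the best empirical mean, and Thompson Sampling gives it a new random draw. Gore and Kalyanakrishnan (2026) showed that an algorithm giving nothing cannot even have polylogarithmic regret. We study the range between never and always, for each of the three resources.

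### 1.1 Algorithm Classes

**Local Information.** The local information $L_a$ of arm $a$ is the sequence of rewards it has produced, without timestamps.

**Tie-Breaking.** Ties go to the smallest label. We call an index together with its arm's label a *post*. Posts are ordered by index and then by this priority, so posts of different arms are never equal. In each round the arm with the highest post is pulled.

**Definition 1 (Synchronized index algorithms).** A *schedule* is an infinite integer sequence $\mathcal S=(0=t_0<t_1<\cdots)$, fixed in advance. *Epoch* $j$ consists of rounds $t_j+1,\dots,t_{j+1}$. It begins with a *synchronization*, at which every arm receives a message $G_j$ and computes its index. Within the epoch, an arm recomputes its index only after being pulled. Every index computed in epoch $j$ has the form
$$f(a,L_a,G_j,U)\in[-\infty,\infty],$$
where $f$ is measurable and $U$ is a fresh uniform random variable. The message determines the class.

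- In $\mathcal L_{\rm Draw}(\mathcal S)$ the message is empty.
- In $\mathcal L_{\rm Clock}(\mathcal S)$ it is the time $t_j$.
- In $\mathcal L_{\rm Hist}(\mathcal S)$ it lists all pulls, rewards and random numbers up to time $t_j$.

Thus $\mathcal L_{\rm Draw}\subseteq\mathcal L_{\rm Clock}\subseteq\mathcal L_{\rm Hist}$. When $t_j=j$, these classes contain Thompson Sampling, KL-UCB and IMED respectively. An algorithm in $\mathcal L_{\rm Hist}$ is free to ignore a synchronization. We measure a schedule by
$$s(T)=\#\{j\ge1:t_j\le T\}\qquad\text{and}\qquad r(\mathcal S)=\limsup_{j\to\infty}\frac{\log t_{j+1}}{\log t_j}.$$

### 1.2 Our Results

**$\mathcal L_{\rm Hist}$ algorithms can be optimal exactly up to the squaring schedule.** For $K\ge3$, the class $\mathcal L_{\rm Hist}(\mathcal S)$ contains an asymptotically optimal algorithm if and only if $r(\mathcal S)\le2$ (Theorems 5 and 7). The schedule $t_j=2^{2^j}$ therefore suffices, and its number of synchronizations cannot be reduced by any constant factor. For $K=2$ the required number is $\Theta(\log^*T)$ (Theorem 8).

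**$\mathcal L_{\rm Clock}$ algorithms have a stricter threshold.** For $K\ge2$, this class contains an asymptotically optimal algorithm if and only if $r(\mathcal S)=1$ (Theorem 9 and Proposition 10). For $K\ge3$, logarithmic regret is possible in $\mathcal L_{\rm Clock}$ or $\mathcal L_{\rm Hist}$ if and only if $r(\mathcal S)<\infty$.

**$\mathcal L_{\rm Draw}$ algorithms need exponentially more synchronizations.** Logarithmic regret requires $s(T)=\Omega(\log T/\log\log T)$ (Theorem 12). It is attained with $s(T)=O(\log T)$ by adding noise of a fixed size to the empirical mean (Theorem 13).

| Class | Polylogarithmic regret | Logarithmic regret | Asymptotic optimality |
|---|---|---|---|
| $\mathcal L_{\rm Hist}$ | $\Theta(\log\log\log T)$ | $\Theta(\log\log T)$ | $(1+o(1))\log_2\log T$ |
| $\mathcal L_{\rm Clock}$ | $\Theta(\log\log\log T)$ | $\Theta(\log\log T)$ | $\omega(\log\log T)$, and any such rate suffices |
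| $\mathcal L_{\rm Draw}$ | $O(\log T)$, not $o\big(\frac{\log T}{\log\log T}\big)$ | $O(\log T)$ and $\Omega\big(\frac{\log T}{\log\log T}\big)$ | $\Omega\big(\frac{\log T}{\log\log T}\big)$ |

*Table 1: The number $s(T)$ of synchronizations needed when $K\ge3$.*

**A Unified View.** Between synchronizations, the leading arm must serve as the clock for the others. If a better arm overtakes it, that clock stops, and a third arm, better still, can be stranded until the epoch ends. An optimal algorithm has overlooked a good arm at time $t$ with probability about $1/t$, and two good arms with probability about $1/t^2$. It can therefore afford to wait until time $t^2$, and no longer.

## 2 Related Work

The closest work is that of Gore and Kalyanakrishnan (2026). They introduced the local index classes, and observed that in an asynchronous run a subset of the arms behaves as it would on its own. Theorem 5 builds on their three-armed argument. Their asynchronous algorithms lie in $\mathcal L_{\rm Hist}(\mathcal S)$ for every $\mathcal S$, so Theorem 5 contains their impossibility result for our tie-breaking rule. They also bound the number of random bits that suffices per round, whereas we count the rounds in which idle arms act.

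Batched bandits (Perchet et al., 2016; Gao et al., 2019) restrict when rewards may be used. For an unknown horizon and adaptively chosen batches, Jin et al. (2021) showed that asymptotic optimality needs more than any constant multiple of $\log\log T$ batches, and that slightly more suffice. Such lower bounds do not apply here, because our arms react immediately to their own rewards. Work on communication in distributed bandits, such as Wang et al. (2020), concerns agents that can each compare several arms.

Repeatedly squaring a guess of the horizon is a standard way to preserve logarithmic regret up to a constant factor (Auer and Ortner, 2010; Besson and Kaufmann, 2018). Proposition 10 is this device without restarts, and we claim no novelty for it. Theorem 7 uses a different mechanism, which loses no constant.

Several of our tools have earlier sources. The running minimum of an index is the prevailing charge of Weber (1992). The absence of four-cycles in comparisons between two families of numbers is the Ferrers property (Doignon et al., 1984). The $1/t$ regret tail of optimal algorithms was established by Fan and Glynn (2021). Definition 6 adapts the IMED index. Bather (1980) studied empirical means perturbed by noise that shrinks with the pull count.

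## 3 History-Synchronized Algorithms

Section 3.1 collects tools used throughout the paper. Section 3.2 proves the lower bound, and Section 3.3 gives a matching algorithm.

### 3.1 Floors and Changes of Measure

**Presampled execution.** Draw in advance a reward tape for each arm, and a uniform variable for each arm, epoch and pull count. The run is a fixed function of these, and the instance affects only the law of the tapes. Within a given epoch $j$, let $M_a(i)$ be the post that arm $a$ would make at count $i$. For $n>N_a(t_j)$, define its *floor*
$$\Phi_a(n)=\min\{M_a(i):N_a(t_j)\le i<n\}.$$

**Lemma 2 (Floors).** Let $a\ne b$. If the $n$-th pull of $a$ occurs in the epoch, at a time when $b$ has fewer than $m$ pulls, then $\Phi_a(n)>\Phi_b(m)$.

*Proof.* For each $i$ with $N_a(t_j)\le i<n$, arm $a$ was pulled while posting $M_a(i)$. This post beat the current post of $b$, which was at least $\Phi_b(m)$. ∎

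Suppose that $\mu'$ differs from $\mu$ only at arm $a$. Let $\Lambda_n$ be the log-likelihood ratio of $\mu$ to $\mu'$ on the first $n$ entries of that arm's tape. If an event $F$ depends on this tape only through those entries, and $\Lambda_n\le\ell$ on $F$, then
$$\mathbb P_{\mu'}(F)\ge e^{-\ell}\,\mathbb P_\mu(F).\tag{1}$$
The event $\{N_a(T)\le n\}$ depends on the tape in this way. The next two lemmas are standard.

**Lemma 3.** Suppose that an algorithm has polylogarithmic regret and that $a$ is suboptimal in $\mu$.

(i) There is $\kappa>0$ such that $\mathbb P_\mu(N_a(T)\le\kappa\log T)\le T^{-1/2}$ for large $T$.

(ii) If the algorithm is asymptotically optimal, then $N_a(T)/\log T\to1/d(\mu_a,\mu^*)$ in probability.

*Proof.* Obtain $\mu'$ by raising $\mu_a$ to $q\in(\mu^*,1)$. For $n=O(\log T)$, Markov's inequality gives $\mathbb P_{\mu'}(N_a(T)\le n)\le T^{-1+o(1)}$. Since $\Lambda_n\le Cn$ for a constant $C$, inequality (1) gives (i) with $\kappa=1/(3C)$.

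Under $\mu$ we have $\Lambda_n/n\to d(\mu_a,q)$. So (1) also gives $\mathbb P_\mu(N_a(T)\le u\log T/d(\mu_a,q))\to0$ for each $u<1$. Letting $q\downarrow\mu^*$ proves the lower half of (ii). The matching bound on the mean then forces the upper half. ∎

**Lemma 4.** Let $\hat\mu_n$ be the running mean of a Bernoulli tape with mean $p\in(0,1)$.

(i) $\mathbb P(\exists n\ge k:\hat\mu_n\ge p+\epsilon)\le e^{-2k\epsilon^2}$, and the same bound holds for downward deviations.

(ii) If $0<\theta<p$, then $Z=\sup_n n\,d^+(\hat\mu_n,\theta)$ satisfies $\mathbb Ee^{\beta Z}<\infty$ for some $\beta>1$.

(iii) If $p<\theta<1$, then $\mathbb E\,\#\{n:n\,d^+(\hat\mu_n,\theta)\le\ell\}\le(1+o(1))\,\ell/d(p,\theta)$ as $\ell\to\infty$.

*Proof.* For (i), apply Ville's inequality to the supermartingale $\exp(4\epsilon n(\hat\mu_n-p)-2n\epsilon^2)$.

For (ii), let $x\le\theta$. Then $d(x,p)\ge d(x,\theta)+d(\theta,p)$ and $d(x,\theta)\le d(0,\theta)$. Hence $d(x,p)\ge\beta d(x,\theta)+d(\theta,p)/2$ for a fixed $\beta>1$. Since $\mathbb P(\hat\mu_n=x)\le e^{-nd(x,p)}$, we get $\mathbb Ee^{\beta Z}\le1+\sum_n(n+1)e^{-nd(\theta,p)/2}$.

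For (iii), each counted $n$ has $\hat\mu_n>p+\epsilon$ or $n\le\ell/d(p+\epsilon,\theta)$. Use (i) and let $\epsilon\downarrow0$. ∎

### 3.2 The Squaring Barrier

A synchronization can tell each arm which instance it appears to be in, so the arms' later behaviour may differ from one instance to another. We get around this by changing the mean of an arm $x$ that was rarely pulled before the synchronization. During the following epoch, the floors of two other arms do not depend on the new rewards of $x$. The change of measure therefore pays only for the old rewards of $x$, however often $x$ is pulled afterwards.

**Theorem 5.** Let $K\ge3$ and $\mathcal A\in\mathcal L_{\rm Hist}(\mathcal S)$.

(a) If $\mathcal A$ has polylogarithmic regret, then $\log t_{j+1}=O(\log^Ct_j)$ for some $C$.

(b) If $\mathcal A$ has logarithmic regret, then $r(\mathcal S)<\infty$.

(c) If $\mathcal A$ is asymptotically optimal, then $r(\mathcal S)\le2$.

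*Proof.* Fix $0<p<q<q'<q''<1$, constants $D>d(p,q'')$ and $\eta>0$, and three arms $x,y,z$. In the instance $\mu$, arm $y$ has mean $q$ and all other arms have mean $p$. Obtain $\mu'$ from $\mu$ by raising $x$ to $q'$. Obtain $\mu''$ from $\mu'$ by raising $z$ to $q''$.

Let $g$ be an integer-valued function of at most polylogarithmic growth such that, for large $t$,
$$Dg(t)\ge\log t\qquad\text{and}\qquad\mathbb P_\mu(N_a(t)\le g(t))\ge0.9\quad\text{for }a\in\{x,z\}.$$
For $\tau=t_j$, put
$$n_1=g(\tau),\qquad m=\lceil e^{(1+\eta)Dn_1}\rceil,\qquad n_2=g(2m),\qquad T=\lceil e^{(1+\eta)D(n_1+n_2)}\rceil.$$
For large $j$ we have $\tau<m$ and $2m\le T$. We claim that $t_{j+1}<T$ for all large $j$. Suppose instead that $T\le t_{j+1}$ for infinitely many $j$, and consider those $j$.

**1. The order of $y$ and $z$.** Let $\Lambda^x$ and $\Lambda^z$ be the log-likelihood ratios for the two changes of mean. Define
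$$E=\{N_x(\tau)\le n_1,\ \ N_z(\tau)\le n_2,\ \ \Phi_y(m)>\Phi_z(n_2+1),\ \ \Lambda^x_{n_1}\le Dn_1,\ \ \Lambda^z_{n_2}\le Dn_2\}.$$
By Lemma 2, the second and third conditions hold whenever $N_y(2m)\ge m$ and $N_z(2m)\le n_2$. Under $\mu$, the event $N_y(2m)\ge m$ has probability tending to one. By the law of large numbers, so do the last two conditions. Hence $\mathbb P_\mu(E)\ge3/4$ for large $j$.

**2. Arm $x$ is optimal.** The event $E$ depends on the tape of $x$ only through its first $n_1$ entries. Indeed, on $\{N_x(\tau)\le n_1\}$ no later entry affects the history at time $\tau$. The floors of $y$ and $z$ are functions of that history and of their own tapes and uniform variables. So (1) gives $\mathbb P_{\mu'}(E)\ge\frac34e^{-Dn_1}$.

Arm $y$ is suboptimal in $\mu'$, so $\mathbb E_{\mu'}N_y(T)$ is at most polylogarithmic in $T$, and hence at most polynomial in $n_1$. By Markov's inequality, $\mathbb P_{\mu'}(N_y(T)\ge m)\le\frac14e^{-Dn_1}$ for large $j$. On $E\cap\{N_y(T)<m\}$, Lemma 2 forces $N_z(T)\le n_2$. Therefore
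$$F=\{N_z(T)\le n_2,\ \Lambda^z_{n_2}\le Dn_2\}\qquad\text{satisfies}\qquad\mathbb P_{\mu'}(F)\ge\tfrac12e^{-Dn_1}.$$

**3. Arm $z$ is optimal.** Applying (1) to $F$ gives
$$R_T(\mu'')\ge\tfrac12(q''-q')(T-n_2)\,e^{-D(n_1+n_2)}=\Omega\big(T^{\eta/(1+\eta)}\big).$$
This contradicts polylogarithmic regret and proves the claim.

**Conclusion.** Suppose that $R_T(\mu)=O(\log^cT)$ with $c\ge1$. By Markov's inequality we may take $g(t)=\lceil C_0\log^ct\rceil$ with $C_0$ large. The claim gives $\log t_{j+1}=O(\log^{c^2}t_j)$, which proves (a) and (b).

For (c), take $q''$ close enough to $q$ that we can choose $D<(1+\eta)d(p,q)$. By Lemma 3(ii) we may take $g(t)=\lceil(1+\eta)\log t/D\rceil$. Then $Dn_1\sim(1+\eta)\log\tau$ and $Dn_2\sim(1+\eta)^3\log\tau$. The claim gives $r(\mathcal S)\le(1+\eta)^2+(1+\eta)^4$. Let $\eta\downarrow0$. ∎

### 3.3 Achievable Schedules

The obvious algorithm explores at confidence level $1/t_{j+1}$ from the start of epoch $j$. On the squaring schedule, this doubles the regret at the start of each epoch. We instead appoint a leader whose decreasing index keeps time for the other arms. An arm that proves better than the leader may take over, even though this stops the clock.

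**Definition 6 (Leader-clock index).** In an epoch with $t_j<K^2$, all indices are zero. In a later epoch $j$, call an arm *mature* once its total pull count is at least $\sqrt{t_j}$. Some arm is mature at time $t_j$. The *leader* $y_j$ is a mature arm with the largest empirical mean at that time, and $\theta_j$ is that mean. Put $\epsilon_j=t_j^{-1/8}$.

After $k$ pulls in the epoch, the leader has index $-\log(t_j+k)$. Any other arm, with $n$ pulls in total and empirical mean $u$, has index
$$\begin{cases}2&\text{if it is immature and }n\,d^+(u,\theta_j)\le\log t_j,\\ -n\,d^+(u,\theta_j)&\text{if it is immature otherwise,}\\ u&\text{if it is mature and }u>\theta_j+2\epsilon_j,\\ -\infty&\text{if it is mature otherwise.}\end{cases}$$
An arm in the third case is called a *usurper*.

Before running this algorithm we thin the schedule. After each retained time $\tau>0$, we retain the first scheduled time that is at least $2\tau$. This preserves both hypotheses below, and lets us assume $t_{j+1}\ge2t_j$.

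**Theorem 7.** The leader-clock algorithm is asymptotically optimal in each of the following cases:

(a) $r(\mathcal S)\le2$, with any $K$;

(b) $K=2$ and $\log t_{j+1}=O(t_j^{1/5})$.

*Proof.* Fix $\mu$. Let $2\delta$ be the smallest positive difference among $0,\mu_1,\dots,\mu_K$, and define
$$Z_a=\sup_n n\,d^+(\hat\mu_{a,n},\mu_a-\delta).$$
These variables are independent. By Lemma 4(ii), $\mathbb E\exp(\beta\sum_aZ_a)<\infty$ for some $\beta>1$. Fix $\gamma>1$ with $\gamma^K<\beta$, and fix $\epsilon\in(0,\delta/2)$. Write $\ell_j=\log t_j$. Choose $j_0$ so that, for all $j\ge j_0$, we have $\epsilon_j\le\epsilon$, $t_j\ge64K^2$ and, in case (a), $\ell_{j+1}\le2\gamma\ell_j$.

Let $J\ge j_0$ be the least integer such that $|\hat\mu_{a,n}-\mu_a|\le\epsilon_j$ for all arms $a$, all $j\ge J$ and all $n\ge\sqrt{t_j}$. By Lemma 4(i), $J$ is finite almost surely, and $\mathbb P(J=j+1)\le2K\exp(-2t_j^{1/4})$ for $j\ge j_0$. Under either hypothesis, $t_J$ therefore has finite moments of all orders. From now on we consider epochs $j\ge J$. In these epochs a usurper has a strictly larger true mean than the leader.

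**1. The cost of hiding a better arm.** Suppose that $w$ is pulled in epoch $j$ as the leader or as a usurper, and that $\mu_z>\mu_w$. If $z$ were mature at that moment, it would be a usurper with a larger index than $w$. Nor can $z$ have index $2$. So $z$ is in the second case of Definition 6. Since $\theta_j\le\mu_z-\delta$, we obtain
$$Z_z\ge\ell_j,\qquad\text{and}\qquad Z_z\ge\log k\ \text{ if this is the leader's $k$-th pull in the epoch.}\tag{2}$$

**2. Hiding costs add up.** Put $B_j=\{a:\mu_a\le\mu_{y_j}\}$ and $W=\ell_J+\log4K$. We prove by induction that
$$\ell_j\le\gamma^{|B_j|}\Big(W+Z_z+\sum_{a\in B_j}Z_a\Big)\qquad\text{for every }z\notin B_j.\tag{3}$$
This is clear for $j=J$. Assume it for $j$.

First suppose that a usurper $w$ is pulled in epoch $j$ and that $\mu_z>\mu_w$. This requires three distinct means, so we are in case (a). In $\ell_{j+1}\le\gamma(\ell_j+\ell_j)$, bound one copy of $\ell_j$ by (2) and the other by (3) applied to $w$. This gives
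$$\ell_{j+1}\le\gamma^{|B_j|+1}\Big(W+Z_z+Z_w+\sum_{a\in B_j}Z_a\Big).\tag{4}$$

The epoch has at least $t_{j+1}/2$ rounds, and at most $2K\sqrt{t_j}\le t_{j+1}/4$ of them go to immature arms. So some arm $w$ is pulled at least $t_{j+1}/(4K)\ge\sqrt{t_{j+1}}$ times as the leader or as a usurper. This arm is mature at the next synchronization. Hence $\mu_{y_{j+1}}\ge\mu_w$ and $B_{j+1}\supseteq B_j\cup\{w\}$.

Now let $z\notin B_{j+1}$, so that $\mu_z>\mu_w$. If $w$ is the leader, (2) gives $\ell_{j+1}\le Z_z+\log4K$. If $w$ is a usurper, then $w\notin B_j$ and (4) applies. In both cases (3) holds for $j+1$.

**3. The time spent on wrong leaders.** Let $Y=\exp\big(\gamma^K(W+\sum_aZ_a)\big)$. Since $\gamma^K<\beta$ and $t_J$ has all moments, Hölder's inequality gives $\mathbb EY<\infty$. By (3), every epoch $j\ge J$ with a suboptimal leader has $t_j\le Y$.

Consider the last such epoch, and let $z$ be an optimal arm. Immature arms get at most $2KY$ pulls in this epoch. By (2), the leader gets at most $e^{Z_z}\le Y$. If a suboptimal usurper is pulled at all, then (4) gives $t_{j+1}\le Y$. Thus at most $(2K+3)Y$ suboptimal pulls occur up to the end of this epoch. If there is no such epoch, we use $t_J\le Y$ instead.

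**Conclusion.** In all remaining epochs the leader is optimal, there is no usurper, and $\theta_j\ge\mu^*-\epsilon$. Up to round $T$ the leader's index is at least $-\log T$. So a suboptimal arm $a$ is pulled at count $n$ only if $n\,d^+(\hat\mu_{a,n},\mu^*-\epsilon)\le\log T$. By Lemma 4(iii),
$$\mathbb EN_a(T)\le(2K+3)\,\mathbb EY+\frac{(1+o(1))\log T}{d(\mu_a,\mu^*-\epsilon)}.$$
Divide by $\log T$, let $T\to\infty$, and then let $\epsilon\downarrow0$. ∎

With two arms, no third arm can be stranded, and epochs may be exponentially long. Infinitely many synchronizations are still necessary.

**Theorem 8.** Let $K=2$. If some algorithm in $\mathcal L_{\rm Hist}(\mathcal S)$ has polylogarithmic regret, then $\log t_{j+1}<e^{2t_j}$ for all large $j$. Consequently $\Theta(\log^*T)$ synchronizations are necessary and sufficient for each of the three regret criteria.

*Proof.* Sufficiency follows from Theorem 7(b), with $t_1$ large and $t_{j+1}=\lfloor\exp(t_j^{1/5})\rfloor$. For necessity, put $\tau=t_j$ and $T=t_{j+1}$, and suppose that $e^\tau\le\sqrt{\log T}$ for infinitely many $j$.

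Generate the first $\tau$ rounds under the instance $(\frac12,\frac12)$. Then draw four independent continuations, each consisting of future rewards and uniform variables, with means $0.8,0.6,0.4,0.2$. The first and third belong to arm 1, and the second and fourth to arm 2. Each has its own floor $\Phi^{(i)}$, which does not depend on the opposing continuation.

Choosing one continuation for each arm gives a run. Its law has density at most $2.5^\tau\le\sqrt{\log T}$ with respect to the true law of the corresponding instance. Let $c\ge1$ bound the regret exponents of these four instances, and set
$$n_1=\lfloor T/2\rfloor,\qquad n_2=\lceil\log^{c+1}T\rceil,\qquad n_3=n_4=\lceil\log^{3/4}T\rceil.$$
All four numbers exceed $\tau$.

For $i=1,2,3$, consider the run on continuations $i$ and $i+1$. The worse arm reaches $n_{i+1}$ pulls by time $2n_i$ with probability $O(\sqrt{\log T}\,\log^cn_i/n_{i+1})=o(1)$. Otherwise Lemma 2 gives $\Phi^{(i)}(n_i)>\Phi^{(i+1)}(n_{i+1})$.

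In the run on continuations 1 and 4, Lemma 3(i) and the density bound show that arm 2 has $n_4$ pulls by time $n_1$ with probability $1-o(1)$. Then $\Phi^{(4)}(n_4)>\Phi^{(1)}(n_1)$. The four inequalities form a cycle, which is impossible. ∎

## 4 Clock-Synchronized Algorithms

An optimal algorithm makes the $n$-th pull of an arm with mean $p$ at about time $e^{n\,d(p,q)}$, where $q$ is the best mean. If neither arm is told the other's mean, this timing must come from comparing a number that depends on $p$ with a number that depends on $q$. Over a long epoch, that would force $d(p,q)$ to factor into a function of $p$ times a function of $q$. It does not factor, because
$$\frac{\partial^2}{\partial p\,\partial q}\log d(p,q)=\frac{d(q,p)}{q(1-q)\,d(p,q)^2}>0\qquad(p<q).$$
Integrating over a rectangle gives
$$d(p,q)\,d(p',q')>d(p,q')\,d(p',q)\qquad\text{whenever }p<p'<q<q'.\tag{5}$$

**Theorem 9.** For every $K\ge2$, if $\mathcal L_{\rm Clock}(\mathcal S)$ contains an asymptotically optimal algorithm, then $r(\mathcal S)=1$.

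*Proof.* Suppose that $t_{j+1}\ge t_j^{\,r}$ for some $r>1$ and infinitely many $j$. Let $\tau=t_j$ tend to infinity along these $j$. Fix $1<u_0<u_1<u<r$ and $0<p<q<1$, and put $D=d(p,q)$. Take $p'>p$ and $q'>q$ close to $p$ and $q$.

Set $w=u/D$. By (5) there are $w',v,v'>0$ with
$$w\,d(p,q)>v>w'd(p',q),\qquad w'd(p',q')>v'>w\,d(p,q').\tag{6}$$
As $p'\downarrow p$ and $q'\downarrow q$, all six quantities in (6) tend to $u$. Fix $p',q'$ so that these six lie in $(u_1,r)$, and so that each of the four divergences, multiplied by $u_0/D$, lies in $(1,u_1)$.

Give arm 1 two sets of presampled variables, with means $q$ and $q'$ and target counts $\lceil\tau^v\rceil$ and $\lceil\tau^{v'}\rceil$ respectively. Give arm 2 two sets, with means $p$ and $p'$ and target counts $\lceil w\log\tau\rceil$ and $\lceil w'\log\tau\rceil$. Any other arms have mean $p/2$. This defines four coupled runs. Put
$$m_0=\tau+1,\qquad n_0=\lceil(u_0/D)\log\tau\rceil,\qquad k=\lceil\tau^{u_1}\rceil.$$

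Consider one run, with target counts $m$ and $n$. For fixed $\alpha>0$, Lemma 3(ii) places pull number $\lceil\alpha\log\tau\rceil$ of arm 2 at time $\tau^{\alpha d(\mu_2,\mu_1)+o(1)}$, in probability. Pull number $\lceil\tau^\alpha\rceil$ of arm 1 occurs at time $\tau^{\alpha+o(1)}$, in probability. So, with probability tending to one, the following occur within the epoch and in this order: pull $m_0$ of arm 1, pull $n_0$ of arm 2, pull $k$ of arm 1, and then the two target pulls. Lemma 2 gives
$$\Phi_1(m_0)>\Phi_2(n_0)>\Phi_1(k)\ge\max\{\Phi_1(m),\Phi_2(n)\}.$$
It follows that
$$\Phi_1(m)=\min_{m_0\le i<m}M_1(i),\qquad\Phi_2(n)=\min_{n_0\le i<n}M_2(i).$$

The message is only $\tau$, so each right-hand side depends only on that arm's presampled variables. It is therefore the same in both runs that use those variables. Call the four values $\Psi_q,\Psi_{q'},\Psi_p,\Psi_{p'}$. The inequalities (6) determine the order of the two target pulls in each run. By Lemma 2, with probability tending to one,
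$$\Psi_q>\Psi_p>\Psi_{q'}>\Psi_{p'}>\Psi_q,$$
which is impossible. ∎

The matching upper bounds come from KL-UCB with a coarse clock.

**Proposition 10.** In epoch $j$, give an arm with $n$ pulls the index
$$\sup\{q\in[0,1):n\,d^+(\hat\mu_{a,n},q)\le\log t_{j+1}\}.$$
Then $\limsup_T\mathbb EN_a(T)/\log T\le r(\mathcal S)/d(\mu_a,\mu^*)$ for every suboptimal arm $a$. If $\log t_{j+1}=O(\log^Ct_j)$, the regret is $O(\log^CT)$.

*Proof.* Fix $\theta\in(\mu_a,\mu^*)$, and let $Z$ be the variable of Lemma 4(ii) for an optimal arm. In every round $t\ge e^Z$, that arm's index is at least $\theta$. Let $T^+$ be the end of the epoch containing round $T$. In such a round $t\le T$, arm $a$ is pulled at count $n$ only if $n\,d^+(\hat\mu_{a,n},\theta)\le\log T^+$. Hence
$$\mathbb EN_a(T)\le\mathbb Ee^Z+\frac{(1+o(1))\log T^+}{d(\mu_a,\theta)}.$$
Both claims follow, the first on letting $\theta\uparrow\mu^*$. ∎

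## 5 Resampling Algorithms

In $\mathcal L_{\rm Draw}$, a synchronization gives a blocked arm another chance but cannot tell it how long it has waited. The arm may fail every chance. Since an error lasting until time $T$ must have polynomially small probability, we should expect to need about $\log T$ chances. The difficulty is that redraws also help the leading arm past its own low posts, so floors no longer determine the order of pulls. We replace floors by sums of odds.

Fix all reward tapes, so that only the draws are random. Divide the posts into *low* and *high*, with every low post below every high post. For an arm $A$, let $p_i^A$ be the probability that a post drawn at count $i$ is low. Define
$$H_A(m)=\sum_{i<m}\frac{p_i^A}{1-p_i^A}\in[0,\infty].$$

**Lemma 11 (Passing and blocking).** Let $A,B$ be distinct arms and $g\le m$ positive integers. Put $\sigma=s(2m)+1$, and let $0<p\le1/(4(g+\sigma))$.

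(i) Suppose that $H_A(m)\ge16\sigma$, and that with probability at least $1/2$ fewer than $g$ of the first $2m$ pulls go to arms other than $A$. Then $p_i^B\ge p$ for some $i<g$.

(ii) Suppose that $H_A(m)\le16\sigma$ and that $p_i^B\ge p$ for some $i<g$. Then
$$\mathbb P(N_B(m)<g)\ge\Big(\frac{p\,e^{-16}}{17\sigma}\Big)^{\sigma}.$$

*Proof.* (i) Suppose that $p_i^B<p$ for all $i<g$. In the first $2m$ rounds, $B$ makes at most $g+\sigma$ draws at counts below $g$. With probability at least $3/4$, all of them are high. So, with probability at least $1/4$, arm $A$ completes $m$ pulls without ever being pulled at a low post.

Presample the list of draws of $A$ at each count $i$, and let $Q_i$ be the number of low draws before the first high one. On the event just described, each of these low draws must be replaced at a synchronization. Thus $\mathbb P(\sum_{i<m}Q_i\le\sigma)\ge1/4$.

On the other hand, let $z=1-1/(2\sigma)$. Then $z^\sigma\ge1/2$ and $\mathbb Ez^{Q_i}=\big(1+\frac{p_i^A}{2\sigma(1-p_i^A)}\big)^{-1}$. By independence,
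$$\mathbb P\Big(\sum_{i<m}Q_i\le\sigma\Big)\le\frac2{1+H_A(m)/(2\sigma)}\le\frac29,$$
a contradiction.

(ii) For each arm, attach one uniform variable to its arrival at each count and one to each synchronization. Realize a draw at count $k$ as low exactly when its variable is at most that arm's $p_k$. Consider the following independent requirements, in which only synchronizations up to time $m$ are counted.

- The variables of $B$ for count $i$ and for all synchronizations are at most $p$.
- The variable of $A$ for each count $k<m$ exceeds $p_k^A$.
- The variables of $A$ for all synchronizations exceed $16\sigma/(1+16\sigma)$, which is at least $p_k^A$ for every $k<m$.

Their probabilities are at least $p^\sigma$, $e^{-16\sigma}$ and $(17\sigma)^{-\sigma}$ respectively. When all hold, $A$ is high throughout the first $m$ rounds, and $B$ is low whenever its count is $i$. So $N_B(m)\le i<g$. ∎

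**Theorem 12.** Let $K\ge2$ and $\mathcal A\in\mathcal L_{\rm Draw}(\mathcal S)$. If $\mathcal A$ has logarithmic regret, then $s(T)=\Omega(\log T/\log\log T)$. If it has polylogarithmic regret, then $s(T)$ is not $o(\log T/\log\log T)$.

*Proof.* Take independent reward tapes $A_1,A_2,A_3,A_4$ with means $0.8,0.6,0.4,0.2$. Tapes $A_1,A_3$ carry label 1, and tapes $A_2,A_4$ carry label 2. Any other arms have mean $0.1$. Let the regret be $O(\log^cT)$ on the four resulting instances, where $c\ge1$, and $c=1$ in the logarithmic case. Let $\kappa$ be the constant of Lemma 3(i) for $A_4$ playing against $A_1$.

Choose $C\ge\kappa$ with the following property, using Markov's inequality. In each of the four instances and for all large $m$, fewer than $C\log^cm$ of the first $2m$ pulls are suboptimal with probability at least $0.9$. For large $T$, let $T'\le T$ be the largest integer with $C\log^cT'\le\frac\kappa2\log T$. Put
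$$g=\lceil C\log^cT\rceil,\qquad g'=\lceil C\log^cT'\rceil,\qquad\sigma=s(2T)+1,\qquad\sigma'=s(2T')+1.$$

We can fix all the tapes so that the following hold, with probabilities now taken over the draws alone.

1. With $A_1$ against $A_2$, fewer than $g$ of the first $2T$ pulls are suboptimal with probability at least $1/2$.
2. With $A_3$ against $A_2$, we have $\mathbb P(N_{A_2}(T')<g)\le T'^{-1/3}$.
3. With $A_3$ against $A_4$, fewer than $g'$ of the first $2T'$ pulls are suboptimal with probability at least $1/2$.
4. With $A_1$ against $A_4$, we have $\mathbb P(N_{A_4}(T)<g')\le T^{-1/3}$.

Indeed, by Markov's inequality over the tapes, statements 1 and 3 each fail with probability at most $1/5$. The event in statement 2 has unconditional probability at most $T'^{-1+o(1)}$, because $A_2$ is optimal and $g$ is polylogarithmic in $T'$. The event in statement 4 has unconditional probability at most $T^{-1/2}$, because $g'\le\kappa\log T$. So statements 2 and 4 fail with probability $o(1)$.

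We claim that there is $\epsilon>0$ such that, for all large $T$,
$$\sigma\log\log T\ge\epsilon\log T\qquad\text{or}\qquad\sigma'\log\log T\ge\epsilon\log T'.\tag{7}$$
Suppose that both fail, and put $p=1/(4(g+\sigma))$. Then $\sigma$, $\sigma'$ and $1/p$ are at most polylogarithmic in $T$. If $\epsilon$ is a small enough constant, the bound in Lemma 11(ii) therefore exceeds $T^{-1/3}$ when $m=T$, and exceeds $T'^{-1/3}$ when $m=T'$.

Call the posts at or below a threshold low. As the threshold ranges over posts with label 1, the quantity $H_{A_1}(T)$ is nondecreasing and right-continuous, and it is infinite at the top. Let $\lambda$ be the least such threshold with $H_{A_1}(T)\ge16\sigma$. We apply Lemma 11 three times with this threshold.

- By part (i) and statement 1, $p_i^{A_2}\ge p$ for some $i<g$.
- By part (ii) and statement 2, it follows that $H_{A_3}(T')>16\sigma'$.
- By part (i) and statement 3, $p_i^{A_4}\ge p$ for some $i<g'$.

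Now reclassify the single post $\lambda$ as high. By minimality of $\lambda$, we then have $H_{A_1}(T)\le16\sigma$. The probabilities for $A_4$ do not change, since it has label 2. Part (ii) now contradicts statement 4. This proves (7).

If $c=1$, then $\log T'=\Theta(\log T)$ and $\sigma\ge\sigma'$, so (7) gives the first assertion. In general $\log\log T'=\Theta(\log\log T)$, so (7) gives the second. ∎

The upper bound uses noise that never shrinks. This is affordable because indices freeze. A suboptimal arm is pulled until it draws little noise, and it then stays below the best arm for the rest of the epoch. The smaller its gap, the longer this takes.

**Theorem 13.** Let $b\ge2$ be an integer and $t_j=b^j$ for $j\ge1$, so that $s(T)\le\log_bT$. Give an unpulled arm the index $+\infty$, and an arm with $n\ge1$ pulls the index
$$\hat\mu_{a,n}+(9b^4U)^{1/3}.$$
This algorithm lies in $\mathcal L_{\rm Draw}(\mathcal S)$ and has logarithmic regret.

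*Proof.* We may assume that some arm is suboptimal. Let $3\delta$ be the smallest positive gap $\mu^*-\mu_a$, and put $B=b^4$. The noise is below $x\in[0,1]$ with probability $x^3/(9B)$. Call a post low if its index is below $\mu^*-\delta$. Call an epoch *bad* if in one of its rounds all optimal arms are low, and *good* otherwise.

**1. Good epochs.** In a good epoch, no arm is pulled at a low post. For a suboptimal arm $a$, let $C_a\ge1$ be the first count from which $\hat\mu_{a,n}\le\mu_a+\delta$ always holds. By Lemma 4(i), $C_a$ has an exponential tail. Given the tapes, each draw at a count $n\ge C_a$ is low with probability at least $\delta^3/(9B)$. So in a good epoch, the pulls of $a$ number at most $C_a$ plus a geometric variable. Hence there are $C,c>0$ such that, for all $i$ and $x$,
$$\mathbb P(\text{epoch $i$ is good and has more than $x$ suboptimal pulls})\le Ce^{-cx}.\tag{8}$$
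Good epochs therefore contribute $O(\log T)$ regret.

**2. Runs of bad epochs.** Fix an optimal arm, with running mean $\hat\mu_n$, and fix $k$ consecutive epochs. Given the tapes, a draw of this arm at count $n\ge1$ is low with probability $p_n\le(\mu^*-\hat\mu_n)_+^3/(9B)$.

If all $k$ epochs are bad, the arm makes at least $k$ low draws in them. Moreover, whenever it starts one of these epochs high, it must be pulled during that epoch. So at each count, all its synchronization draws in these epochs are low, except possibly the last. Its number of low draws is then at most $Q=\sum_n(I_n+Q_n)$. Here $I_n$ indicates a low draw on arrival at count $n$, and $Q_n$ counts the initial low entries in a presampled list of synchronization draws at that count. Given the tapes these variables are independent, and $Bp_n\le1/9$, so
$$\mathbb E[B^Q\mid\text{tapes}]\le\prod_n\frac{1+Bp_n}{1-Bp_n}\le\exp\Big(3B\sum_np_n\Big)\le\exp\Big(\int_0^1y^2\,\Gamma(y)\,dy\Big),$$
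where $\Gamma(y)=\#\{n\ge1:\hat\mu_n<\mu^*-y\}$.

Lemma 4(i) gives $\mathbb P(y^2\Gamma(y)\ge x)\le e^{-2x}$, and hence $\mathbb Ee^{y^2\Gamma(y)}\le2$. By Jensen's inequality, $\mathbb EB^Q\le2$. So all $k$ epochs are bad with probability at most $2B^{-k}$.

**3. A bad epoch after a good one.** Suppose that epoch $i\ge1$ is good and has at most $t_i/2$ suboptimal pulls. Then some optimal arm gets at least $t_i/(2K)$ pulls. A later epoch can be bad only if that arm's running mean later falls below $\mu^*-\delta$. By (8) and Lemma 4(i), the probability that epoch $i$ is good and some later epoch is bad is $O(e^{-c't_i})$, for some $c'>0$.

**Conclusion.** Let $j\ge1$. If epoch $j$ is bad, then either all epochs from $\lceil j/2\rceil$ to $j$ are bad, or an earlier one among them is good. Thus
$$\mathbb P(\text{epoch $j$ is bad})\le2b^{-2j}+O\big(j\exp(-c'b^{j/2})\big).$$
Epoch $j$ has at most $b^{j+1}$ rounds, so the bad epochs have finite expected total length. ∎

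## 6 Limitations and Future Work

Our lower bounds concern schedules fixed in advance. This hypothesis is essential, as the following observation shows.

**Proposition 14.** Suppose that the arm just pulled may request a synchronization that broadcasts the history. Then there is an algorithm which, on every instance with a unique optimal arm, has $O(\log T)$ regret and makes a finite expected total number of requests.

*Proof.* Work in phases $k=1,2,\dots$, each using only its own rewards and counts. Put $\epsilon=1/k$. Pull the arms $k^3$ times each, in order of label, and synchronize. Let $u_a$ be the resulting means. End the phase unless one arm leads all others by more than $6\epsilon$. Otherwise, at count $n$ the leader has index $-\log n$ and any other arm has index $-\epsilon^2n$. An arm requests a synchronization, ending the phase, when its mean moves more than $2\epsilon$ away from $u_a$.

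Once $8\epsilon$ is less than the smallest gap, Lemma 4(i) shows that the phase ends with probability at most $2Ke^{-2k}$. So phase $k$ is reached with probability $O(e^{-2k})$. Each phase makes at most two requests.

Up to round $T$, an arm other than the leader gets at most $k^3+k^2\log T+1$ pulls in phase $k$. Let $n^*>k^3$ be the first count from which all running means stay within $\epsilon$ of the truth. If the leader is suboptimal, then either it or the optimal arm has $|u_a-\mu_a|>3\epsilon$, and that arm ends the phase by its $n^*$-th pull. The leader then gets at most $n^*+e^{\epsilon^2n^*}$ pulls. By Lemma 4(i), this quantity has expectation $O(e^k)$ given that the phase is reached. Summing over $k$ proves both claims. ∎

Several questions remain. For $\mathcal L_{\rm Draw}$, our bounds for logarithmic regret differ by a factor of $\log\log T$, and we have no matching upper bound for asymptotic optimality. For $\mathcal L_{\rm Hist}$ with $r(\mathcal S)>2$, we do not know the best attainable multiple of the Lai–Robbins bound. Theorems 9 and 12 rely on the fact that local information does not record earlier synchronizations. Finally, we have treated Bernoulli rewards and a fixed priority for ties.

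## 7 Concluding Remarks

Optimal index policies need global information, but only rarely. With three or more arms, broadcasting the history at times $4,16,256,65536,\dots$ is enough to attain the Lai–Robbins bound, and no larger exponent works. Broadcasting the time on the same schedule preserves logarithmic regret but loses the optimal constant. Fresh randomness on that schedule does not even give polylogarithmic regret. The three resources each support optimal regret when supplied in every round, and they separate strictly once they are rationed.
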